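\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[margin=2.8cm]{geometry}
\numberwithin{equation}{section}
\allowdisplaybreaks[1]
\newcommand{\head}[1]{\par\vspace{2ex}\noindent\textbf{#1}}
\newcommand{\gap}{\par\vspace{2ex}}

\begin{document}

\title{The Limits of Open Access When a Second\\ Free Trade Agreement Can Form}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the symmetric competing importers model with $n\ge3$ countries, Okada and Shirata (2021) show that a single free trade agreement (FTA) becomes global if accession needs no consent of its members. We study the game with exactly one more round, in which the outsiders may form a second FTA. Let $z=\lfloor (n+1)/4\rfloor$. With consent, and with ties resolved in favor of entry, the blocs have sizes $n-z$ and $z$. Without consent, we show that (i) the larger bloc has at least $n-z$ members in every subgame perfect equilibrium, (ii) every size from $n-z$ to $n$ occurs in some equilibrium, and (iii) if each country's payoff in each regime receives a small, commonly known, i.i.d.\ atomless shock, the equilibrium regime is almost surely unique and has bloc sizes exactly $n-z$ and $z$ with probability at least $1-22\cdot2^{-z}$. With many countries, most nearby open-access games therefore reproduce the bloc sizes of the consent game.
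\end{abstract}

\section{Introduction}

Open regionalism rests on the idea that a trade agreement which anyone may join will grow until it covers the world (Bergsten 1997). Okada and Shirata (2021), hereafter OS, give this idea a game-theoretic basis. Their $n$ countries decide one after another whether to enter a free trade agreement (FTA). If incumbents can veto an entrant, the FTA stops at about $n/2$ members. If they cannot, global free trade is the only subgame perfect equilibrium (SPE) outcome. OS conclude that the WTO should remove the veto.

Only one FTA can form in that game, so a country which declines to enter remains alone. OS themselves raise the next possibility. In an eight-country example with consent, they let the outsiders play the participation game again, and a second FTA forms. This paper asks how much open access can achieve when all countries foresee such a second round.

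We summarize the results as follows. Let $z=\lfloor(n+1)/4\rfloor$. With consent, under the tie-breaking conventions of OS, the two-round game divides the world into blocs of $n-z$ and $z$ countries. Without consent, the larger bloc has at least $n-z$ members in every SPE, and each size from $n-z$ to $n$ is attained. Global free trade is thus one end of a range of equilibria, and the consent outcome is the other.

Our main result determines which end is selected when exact indifferences are removed. We add a small, commonly known, i.i.d.\ atomless shock to each country's welfare in each regime. The SPE regime becomes unique, and its bloc sizes are \emph{exactly} those of the unperturbed consent game with probability at least $1-22\cdot2^{-z}$. For 164 countries, the probability of anything other than a division into 123 and 41 is below $2\cdot10^{-11}$. The same shocks have no effect at all on the one-round open-access game of OS. For a fixed degree of comparative advantage, the selected regime loses more world welfare than a world without any FTA, by a factor of order $n$.

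We also give a deterministic example, in which arbitrarily small \emph{additional} gains from free trade between consecutive movers make this division the unique outcome. Finally, in a one-round game where any number of open FTAs may be founded, every SPE has a bloc of at least $n/2$ countries, and this bound is tight up to an additive constant.

The paper is closest to OS, Yi (1996, 1997), Bloch (1995), and Arieli and Babichenko (2016). Yi obtains the grand coalition under simultaneous open membership when coalitions harm outsiders. His sequential game has several SPEs, as OS illustrate with three countries. We find the entire range of bloc sizes for every $n$ in the two-round game, and we select among them. Earlier failures of open membership come from free riding (Yi 2000) or from asymmetric players (Belleflamme 2000). Here FTAs harm outsiders, and the departure from symmetry is arbitrarily small. In an oligopoly with \emph{exclusive} membership, Bloch (1995) finds a dominant association of about three quarters of the firms. Our consent benchmark is a trade counterpart of his result, and the preference for a small majority behind it goes back to Riker (1962). What is new is that this structure emerges when nobody can be excluded.

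Arieli and Babichenko (2016) study two-player trees with i.i.d.\ payoffs by following the distribution of the backward induction outcome up the tree. We use the same device. In our game every node on a path of the first round has a different player, the shocks only break ties, and the recursion is indexed by two bloc sizes, so a different argument is needed for its convergence. Seidmann (2009) and Heitzig (2026) study the approach to the grand coalition with transfers and renegotiation, both of which are absent here.

The paper proceeds as follows. Section~2 describes the economy, and Section~3 computes welfare. Section~4 presents the two-round game and the main results. Section~5 gives a numerical example. Section~6 discusses more than two FTAs and the role of our assumptions. Section~7 concludes. All proofs are in the Appendices.

\section{The Economy}

We use the $n$-country version, due to OS, of the competing importers model of Missios et al.\ (2016). There are $n\ge3$ countries, a numeraire, and $n$ other goods traded in competitive markets. At a domestic price $p$, a country demands $a-p$ units of each non-numeraire good. Country $i$ supplies $(1+\lambda)p$ units of good $i$ and $p$ units of every other such good, where $a,\lambda>0$. It is the only exporter of good $i$. An importer's price is the exporter's price plus its own specific tariff. Welfare $W_i$ is the sum of consumer surplus, producer surplus and tariff revenue.

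A \emph{regime} $\mathcal F$ is a partition of the countries into \emph{blocs}. A bloc is an FTA or a single country. Tariffs within a bloc are zero, and countries choose all remaining tariffs non-cooperatively. A regime has \emph{type} $(n-l,l)$ if it consists of blocs of these two sizes. Type $(n,0)$ is global free trade.

\section{Tariffs and Welfare}

For real $k\in[0,n]$, put
\[
v=\frac{2}{2n+\lambda}<\frac1n,\qquad u=v^2,\qquad t_0=\frac{a\lambda}{(2n+\lambda)^2},\qquad \tau_k=\frac1{1-uk}.
\]
We take one result from OS, their Theorem~4.1. If exactly $k$ countries have no FTA with an exporter, each of them imposes on it the equilibrium tariff
\begin{equation}
\frac{a\lambda}{(2n+\lambda)^2-4k}=t_0\tau_k. \label{tariff}
\end{equation}
Let $W^*$ be a country's welfare under global free trade. We measure payoffs by $w_i=(W_i-W^*)/t_0^2$. Define
\begin{align*}
\chi(k)&=k\tau_k+(k-1)\tau_k^2, & \psi(k)&=k\tau_k+(1-v)k\tau_k^2,\\
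g(m)&=(n-m)[\chi(n-1)-\psi(n-m)], & D(m)&=m[\chi(n-1)-\chi(n-m)].
\end{align*}

\head{Lemma 3.1.} If country $i$ belongs to a bloc $F\in\mathcal F$ of size $m$, then
\begin{equation}
w_i(\mathcal F)=\sum_{G\ne F}|G|\,\chi(n-|G|)-(n-m)\psi(n-m)=g(m)-\sum_{G\ne F}D(|G|), \label{welfare}
\end{equation}
where the sums run over the other blocs of $\mathcal F$.
\gap

Thus $g(m)$ is a member's payoff when its FTA is the only one, and $D(m)$ is the damage that an FTA of size $m$ does to each outsider. When all the other countries form one bloc, a member of a bloc of size $m$ receives
\[
f(m)=g(m)-D(n-m)=(n-m)[\chi(m)-\psi(n-m)].
\]
Throughout, $z=\lfloor(n+1)/4\rfloor$, and $m^*$ is the largest maximizer of $g$ on $\{1,\dots,n\}$. Note that $z\ge1$ and $2z+1\le n$.

\head{Lemma 3.2.}
\begin{enumerate}
\item[(i)] $0=D(0)=D(1)<D(2)<\dots<D(n)$.
\item[(ii)] $g(l+1)-D(k)>g(k+1)-D(l)$ for all integers $0\le k<l\le n-1$.
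\item[(iii)] $g$ is strictly concave, it is strictly increasing on $\{1,\dots,\lceil n/2\rceil\}$, and $n/2\le m^*\le n/2+1$.
\item[(iv)] $f$ is strictly concave on $[1,n]$, and $f(m)<0=f(n)$ for $1\le m\le n/2$. Its unique maximizer on $\{1,\dots,n\}$ is $n-z$.
\end{enumerate}

Part (ii) says that, with everyone else's membership fixed, a country prefers to join the larger of two blocs. Part (i) and the case $k=0$ of part (ii) are Theorems~4.4 and~4.3 of OS. Part (iii) sharpens the size estimate in their Theorem~4.6 and extends it to every $n\ge3$. By part (iv), the best two-bloc regime for the majority does not depend on $a$ or $\lambda$.

\section{Free Trade Agreements in Two Rounds}

The game has perfect information and three stages.
\begin{enumerate}
\item In round 1, countries $1,\dots,n$ decide in turn whether to apply to the first FTA.
\item In round 2, the countries outside the first FTA decide, in the same order, whether to apply to a second FTA. A country that enters neither remains alone.
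\item Tariffs are set as in \eqref{tariff}, and payoffs are given by \eqref{welfare}.
\end{enumerate}
Deleting round 2 gives the game of OS.

Under the rule \emph{without consent}, every applicant is admitted. Under the rule \emph{with consent}, an applicant needs the approval of the incumbents, if there are any. Incumbents have identical payoffs. For the consent rule only, we follow the conventions of OS: incumbents approve exactly when admission is at least as good for them as refusal, and an indifferent country applies.

\head{Theorem 4.1.} Under the rule with consent and these conventions, the unique SPE regime consists of $\{1,\dots,n-z\}$ and $\{n-z+1,\dots,n\}$.
\gap

For large $n$ the first FTA takes three quarters of the countries instead of one half, because those whom it refuses will unite and damage it.

From now on there is no consent. A \emph{perturbation} replaces $w_i(\mathcal F)$ by $w_i(\mathcal F)+\xi_i(\mathcal F)$, and it is known to all countries before play. It is \emph{small} if every $|\xi_i(\mathcal F)|$ is less than $\bar\varepsilon$, one half of the least positive difference between two payoffs in \eqref{welfare}. A small perturbation preserves every strict preference between regimes.

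We say that a country chooses side $A$ if it enters the first FTA, and side $B$ otherwise.

\head{Lemma 4.1.} With or without a small perturbation, every pure or mixed SPE has the following properties.
\begin{enumerate}
\item[(i)] After any play of round 1, the countries on side $B$ end in one bloc.
\item[(ii)] At any node of round 1 where one side has more than $z$ countries and the other has at most $z$, all remaining countries choose the former side.
\end{enumerate}

Round 1 is therefore a race, which is won by the first side to collect $z+1$ countries. The resulting type is $(n-z+d,z-d)$ for some $d\in\{0,\dots,z\}$. We call $d$ the \emph{excess}. Winners get $f(n-z+d)\ge0$ and losers get $f(z-d)<0$. By Lemma~3.2(iv), every country ranks the results of the race in the same way:
\begin{quote}
(R) Any win is better than any loss. Among wins, and also among losses, a smaller excess is better.
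\end{quote}

\head{Theorem 4.2.} With or without a small perturbation, every SPE yields only regimes of type $(n-l,l)$ with $0\le l\le z$. In the unperturbed game, each of these types is the outcome of a pure SPE.
\gap

Open access thus guarantees a bloc as large as the one formed under consent, and it guarantees no more. The next theorem shows that the lower bound can be the only outcome, even under a perturbation that makes free trade more attractive.

\head{Theorem 4.3.} Consider a small perturbation in which $\xi_i(\mathcal F)$ is the sum of numbers $b_{ij}$ over the FTA partners $j$ of country $i$. Suppose that $b_{i,i-1}>\sum_{j\ne i,i-1}|b_{ij}|$ for every $i\ge2$. Then the unique SPE regime consists of $\{1,\dots,z\}$ and $\{z+1,\dots,n\}$.
\gap

For example, take $b_{i,i-1}=b_{i-1,i}=\varepsilon2^{-i}$ with small $\varepsilon>0$, and let all other $b_{ij}$ be zero. Compared with Theorem~4.1, the only change is that the minority consists of the first $z$ movers instead of the last $z$.

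Our main theorem shows that, for large $n$, these bloc sizes are typical.

\head{Theorem 4.4.} Let the shocks $\xi_i(\mathcal F)$ be i.i.d.\ over countries and regimes, with any atomless distribution on $(-\bar\varepsilon,\bar\varepsilon)$. Then the SPE regime is almost surely unique, and
\[
\Pr[\text{the SPE regime has type }(n-z,z)]\ \ge\ 1-22\cdot2^{-z}.
\]

With uniform shocks, the theorem is a statement about volume. In an arbitrarily small cube of payoff arrays centered at the OS economy, the games that lead to global free trade occupy a fraction of at most $22\cdot2^{-z}$.

We can explain the intuition as follows. Lemma~3.2(ii) suggests a bandwagon toward the leading side. By (R), however, a country prefers the trailing side if it knows that this side will catch up and win with a smaller excess. Once some continuation has zero excess, a mover who wins in it likes nothing better. A mover who loses in either case also prefers it to any positive excess. It is given up for a positive excess only by a mover who would lose in it and who wins by the other choice. The proof shows that such opportunities become exponentially rare as one goes back toward the start of the race.

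We finally measure the cost. The \emph{world loss} of a regime is $\sum_i(W^*-W_i)$.

\head{Theorem 4.5.} The world loss of type $(n-z,z)$, divided by that of the regime with no FTA, equals
\[
\bigl(1+O(1/n)\bigr)\,\frac{3(n+\lambda)}{8(2+\lambda)},
\]
uniformly in $a$ and $\lambda$.
\gap

Without FTAs, all importers of a good face the same price, so the good is allocated efficiently among them. Two large blocs destroy this property. For fixed $\lambda$ and large $n$, the regime selected in Theorem~4.4 is much worse than the tariff war.

\section{A Numerical Example}

We take the parameters of OS, $(n,a,\lambda)=(8,12,36)$, so that $z=2$. Table~1 gives the welfare levels.

\begin{table}[h]
\centering
\begin{tabular}{lccccc}
\toprule
Type & $(8,0)$ & $(7,1)$ & $(6,2)$ & $(5,3)$ & $(4,4)$\\
\midrule
Larger bloc & 487.385 & 487.671 & 487.752 & 487.628 & 487.297\\
Smaller bloc & -- & 485.072 & 486.019 & 486.761 & 487.297\\
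\bottomrule
\end{tabular}
\caption{A member's welfare at $(n,a,\lambda)=(8,12,36)$.}
\end{table}

OS obtain type $(5,3)$ under consent by keeping the first FTA at its one-round size. Incumbents who foresee round 2 admit a sixth member, and the type is $(6,2)$. Without consent, the SPE types are $(8,0)$, $(7,1)$ and $(6,2)$. The random perturbation selects them with probabilities $1/4$, $3/8$ and $3/8$.

The selection probabilities depend only on $z$, and they are computed in Appendix~A.7. The probability of the consent type is $0.545$ for $11\le n\le14$ and $0.811$ for $15\le n\le18$, to three decimals.

\section{Discussion}

\subsection{Open Regionalism with Any Number of FTAs}

Consider the sequential open regionalism game of Yi (1996), with the unperturbed payoffs \eqref{welfare}. It has one round. Each country in turn either joins an existing bloc, without consent, or starts a new one.

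\head{Proposition 6.1.} Every SPE regime of this game has a bloc of at least $n/2$ countries. For every integer $\mu$ with $m^*+1\le\mu\le n-3$, some pure SPE yields one FTA of size $\mu$ and leaves all other countries alone.
\gap

Recall that $m^*\le n/2+1$, and that the one-round consent game of OS yields one FTA of size $m^*$. For $n\ge9$, open access with freely founded FTAs therefore supports that very regime with one more member. The construction uses the tie-breaking of later movers as a threat, as in the three-country example of OS.

\subsection{The Scope of the Selection Result}

Theorems~4.2--4.4 need little of the trade model. They use that outsiders strictly prefer to unite in round 2, that $f$ is strictly single-peaked at $n-z$ with $1\le z<n/2$, and that $f(z)<f(n)$. They hold for any symmetric coalition game with these properties, with $z$ defined by the peak.

It matters that the shocks are known in advance. In the unperturbed race, let every country choose the leading side and toss a fair coin when the sides are level. A country that levels the race at $x$ members each then expects $[f(x)+f(n-x)]/2\le f(n/2)<0$. Any other deviation to the trailing side loses for sure. These strategies thus form a mixed SPE, and they lead to global free trade. The bandwagon survives when countries cannot predict how ties will be resolved.

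The shocks in Theorem~4.4 are independent across regimes. We do not claim the same conclusion for random bilateral benefits, for three or more rounds, or for the game of Section~6.1.

\section{Conclusion}

We have examined how far the case for open access extends beyond a single FTA. With a second round, open access guarantees a bloc of about three quarters of the countries, which is what consent already delivers. With many countries, this worst case is the unique outcome for all but an exponentially small fraction of small, commonly known payoff perturbations. In this model, a rule that aims at global free trade has to address the founding of rival agreements as well as accession to existing ones. Which regime is selected when more than two FTAs can form remains open.

\newpage
\section*{Appendices}
\setcounter{section}{0}
\renewcommand{\thesection}{A.\arabic{section}}

\section{Proof of Lemma 3.1}

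Fix a good on which $k$ countries impose the tariff $t=t_0\tau$, where $\tau=\tau_k$. Write $\Lambda=2n+\lambda$, and let $p$ be the exporter's price. Market clearing is $(2+\lambda)p-a=(n-1)(a-2p)-2kt$. With \eqref{tariff}, this gives
\[
p=\frac{na}{\Lambda}-vk\tau t_0,\qquad a-2p=\Lambda t_0\tau .
\]
We measure each surplus from this good relative to $k=0$, in units of $t_0^2$.

An importer with tariff $t'\in\{0,t\}$ and price $q=p+t'$ has surplus
\[
\tfrac12(a-q)^2+\tfrac12q^2+t'(a-2q)=\tfrac14a^2+\tfrac14(a-2p)^2-t'^2 .
\]
Hence a partner of the exporter gains $(\tau^2-1)/u=k\tau(1+\tau)$. A non-partner gains $k\tau(1+\tau)-\tau^2=\chi(k)$.

The exporter's surplus is $\frac12(a-p)^2+\frac12(1+\lambda)p^2$. At the free trade price its first derivative is $(n-1)\Lambda t_0$, and its second derivative is $2+\lambda=2/v-2(n-1)$. Using $uk\tau=\tau-1$, the exporter gains
\[
-2(n-1)k\tau+[1/v-(n-1)]uk^2\tau^2=vk^2\tau^2-(n-1)k\tau(1+\tau).
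\]
For $k=n-m$, add country $i$'s gains from the goods of its $n-k-1$ partners. The total from the goods of its own bloc is $vk^2\tau^2-k^2\tau(1+\tau)=-k\psi(k)$. Each other bloc $G$ contributes $|G|\chi(n-|G|)$. This is the first expression in \eqref{welfare}. The second follows from $\sum_{G\ne F}|G|=n-m$. Q.E.D.

\section{Proof of Lemma 3.2}

On $[0,n]$ we have $1\le\tau_k\le n/(n-1)$ and $d\tau_k/dk=u\tau_k^2$. Therefore
\begin{equation}
\chi'(k)=2(1-u)\tau_k^3,\qquad \chi''(k)=3u\tau_k\chi'(k). \label{chi}
\end{equation}
So $\chi$ is strictly increasing and convex, and $\chi'\ge2$ on $[1,n]$. Put
\[
\delta(k)=\psi(k)-\chi(k)=(1-vk)\tau_k^2>0 .
\]
Since $(1-vk)\tau_k\le1$, we have $\delta'(k)\le(2u-v)\tau_k^2<0$. As $\delta(0)=1$,
\begin{equation}
k\delta(k)-(k-1)\delta(k-1)\le1\qquad(1\le k\le n). \label{delta}
\end{equation}
Finally,
\begin{equation}
\omega(k):=k\psi(k)=(2-v)k^2+(3-2v)uk^3+\cdots \label{series}
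\end{equation}
is a power series with nonnegative coefficients. Thus $\psi$ is increasing and $\omega$ is strictly convex.

\head{Part (i)}: This follows because $\chi$ is strictly increasing.

\head{Part (ii)}: We show that $g(k+1)+D(k)$ is strictly increasing in $k$. With $s=n-1-k\ge1$, its increment from $k$ to $k+1$ is
\[
k[\chi(s+1)-\chi(s)]+\delta(s)+(s-1)[\psi(s)-\psi(s-1)]>0 .
\]

\head{Part (iii)}: Strict concavity follows from the strict convexity of $\omega$. With $k=n-m\ge1$,
\[
g(m+1)-g(m)=\omega(k)-\omega(k-1)-\chi(n-1).
\]
Suppose that $m\le(n-1)/2$, so that $2k-1\ge n$ and $k^3-(k-1)^3\ge\frac34n^2$. By \eqref{series},
\[
\omega(k)-\omega(k-1)\ge 2n-1+\tfrac32un^2 .
\]
For $\tau=\tau_{n-1}$ we have $\tau-1\le un$, and so
\[
\chi(n-1)=2n-3+(\tau-1)[n-1+(n-2)(\tau+1)]\le2n-3+3un^2 .
\]
Since $un^2<1$, we get $g(m+1)>g(m)$.

Suppose that $m\ge(n+1)/2$, so that $2k\le n-1$. By \eqref{delta} and the convexity of $\chi$,
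\[
\omega(k)-\omega(k-1)\le1+\chi(k)+(k-1)[\chi(k)-\chi(k-1)]\le1+\chi(2k-1)<\chi(2k).
\]
Hence $g(m+1)<g(m)$. The two cases prove part (iii).

\head{Part (iv)}: We have $f(m)=(n-m)\chi(m)-\omega(n-m)$. The first term has second derivative $\chi'(m)[3u(n-m)\tau_m-2]$, which is negative because $u(n-m)\tau_m\le un<1/3$. So $f$ is strictly concave. For $m\le n/2$ we have $\chi(m)<\psi(m)\le\psi(n-m)$, and so $f(m)<0$.

To locate the peak, integrate \eqref{chi} to get $\chi(n-k)-\chi(k)=(1-u)(\tau_{n-k}^2-\tau_k^2)/u$. For $0\le k\le n/2$, this yields
\[
f(n-k)=q_kc_k-k\delta(k),
\]
where $q_k=k(n-2k)\in[0,n^2/8]$ and
\[
c_k=(1-u)\tau_k\tau_{n-k}(\tau_k+\tau_{n-k})=\frac{(1-u)(2-un)}{[1-un+u^2k(n-k)]^2}.
\]
The first expression shows that $c_k\ge2$. The bracket in the second is at least $2/3$, and it rises by an amount in $[0,n^{-3}]$ from $k-1$ to $k$. Hence $(1-3n^{-3})c_{k-1}\le c_k\le c_{k-1}$. Also $q_k-q_{k-1}=n-4k+2$.

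If $1\le k\le z$, then $q_k-q_{k-1}\ge1$, and \eqref{delta} gives
\[
f(n-k)-f(n-k+1)\ge2\Bigl(1-\frac3{8n}\Bigr)-1>0 .
\]
Now let $k=z+1$. If $k>n/2$, then $f(n-k)<0<f(n-z)$. Otherwise $q_k\le q_{k-1}$ and $c_k\le c_{k-1}$, while $k\delta(k)=k(1-vk)\tau_k^2$ is strictly increasing on $[0,n/2]$. Again $f(n-k)<f(n-z)$. By concavity, $n-z$ is the unique integer maximizer. Q.E.D.

\section{Proof of Theorem 4.1}

Each step is a backward induction.

\noindent\textit{Step 1. In round 2, successive countries enter until the FTA has $m^*$ members or nobody is left.}
The first FTA subtracts the same amount from all payoffs in this round, so we ignore it. Let there be $m$ incumbents and $r$ countries still to move, including the mover. If $m\ge m^*$, the incumbents refuse, since $g(m+1)<g(m)$. If $m<m^*$, the final size is $\min\{m+r,m^*\}$ with the mover and $\min\{m+r-1,m^*\}$ without it. As $g$ is nondecreasing up to $m^*$, the incumbents approve. The mover applies, since it gets at least $g(1)$ inside and at most $g(1)$ outside.

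In round 1, let $x$ be the current number of members and $y$ the number of countries that have moved and are outside.

\noindent\textit{Step 2. If $y\ge m^*$, all remaining countries enter the first FTA.}
By Step 1, the second FTA is already determined and any further outsider will be alone. The first FTA ends with $n-y$ members if the mover enters and with $n-y-1$ otherwise. Since $n-y\le n-m^*\le m^*$, the comparisons of Step 1 show that the mover applies and is admitted.

Consequently, from any node with $y\le m^*$, play ends with at most $m^*$ outsiders and hence at most two blocs. No country then gets more than $f(n-z)$.

\noindent\textit{Step 3. If $x\le n-z$ and $y\le z$, exactly the next $n-z-x$ countries enter.}
Note that $y+1\le z+1\le\lceil n/2\rceil\le m^*$, so the conclusion of Step 2 applies after either decision. If $x<n-z$, entry gives the mover and the incumbents the maximum $f(n-z)$, so it takes place. If $x=n-z$ and a mover remains, then $y<z$. Refusal gives the incumbents $f(n-z)$, and admission gives them $f(m)$ for some $m>n-z$. They refuse.

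Step 3 at $x=y=0$ and Step 1 prove the theorem. Q.E.D.

\section{Proof of Lemma 4.1}

All comparisons below are strict comparisons between regimes, so they survive a small perturbation.

\head{Part (i)}: We claim that at every node of round 2, the incumbents of the second FTA and all countries yet to move end in one bloc. Use backward induction, and let $l$ be the number of these countries other than the mover. If $l=0$, the claim is trivial. Otherwise, apart from the damage done by the first FTA, the mover gets $g(l+1)$ by entering and $g(1)-D(l)$ by staying out. It enters by Lemma~3.2(ii). The same argument shows that the one-round game yields global free trade under every small perturbation.

\head{Part (ii)}: By part (i), a country whose side ends with $m$ countries gets $f(m)$. Let the sides have sizes $x>z$ and $y\le z$, and use backward induction. Choosing the larger side gives $f(n-y)\ge0$. If $y<z$, choosing the smaller side gives $f(y+1)<0$. If $y=z$, the larger side gives the unique maximum $f(n-z)$, while the smaller side can reach at most $n-x<n-z$ countries. Q.E.D.

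\section{Proof of Theorem 4.2}

The first assertion follows from Lemma~4.1. For the second, we introduce notation that is also used in the next two proofs.

The race is at \emph{position} $(i,j)$ when side $A$ has $z-i$ countries and side $B$ has $z-j$. It starts at $(z,z)$. Choice $A$ leads to $(i-1,j)$, and choice $B$ leads to $(i,j-1)$. The outcome $A_d$ means that side $A$ wins with excess $d$, and $B_d$ is defined likewise. The outcome at $(-1,j)$ is $A_j$, and that at $(i,-1)$ is $B_i$. Any outcome $B_d$ reached from $(i,j)$ has $d\le i$.

Call an outcome \emph{attainable} at a position if a pure SPE of the subgame yields it. We claim that $A_j$ and $B_i$ are attainable at $(i,j)$ for $0\le i,j\le z$. By induction, let choice $A$ lead to $A_j$. If $j=0$, this is the mover's best result. If $j\ge1$, let choice $B$ lead to $A_{j-1}$, which is a loss. In both cases $A$ is optimal. The argument for $B_i$ is symmetric.

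Now fix $d\in\{0,\dots,z\}$. The outcome $B_d$ is attainable at $(d,z)$. Suppose that it is attainable at $(i-1,z)$, where $d<i\le z$. At $(i,z)$, let choice $A$ lead to $B_d$ and choice $B$ to $A_{z-1}$. Both are losses and $d\le z-1$, so $A$ is optimal by (R). Hence $B_d$ is attainable at $(z,z)$. Q.E.D.

\section{Proof of Theorem 4.3}

By the hypothesis, a country other than the first that is indifferent under (R) strictly prefers its predecessor's side. Thus the predecessor's side wins at $(0,0)$. By induction on $j\ge1$, the mover at $(0,j)$ chooses $B$ and obtains $B_0$, which it prefers to winning in $A_j$. Symmetrically, the outcome at $(i,0)$ is $A_0$ for $i\ge1$.

We claim that at $(i,j)\ne(z,z)$ with $i,j\ge1$, the mover follows its predecessor and loses with excess zero. By induction and the preceding paragraph, choice $A$ leads to $B_0$ and choice $B$ leads to $A_0$. The mover is indifferent under (R), and the claim follows.

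So countries $2,\dots,z$ follow country 1, whichever side it takes. The next $z+1$ countries take the other side, and all the rest join them. Q.E.D.

\section{Proof of Theorem 4.4}

\noindent\textit{Step 1. A recursion for the outcome distribution.}
Almost surely no country is indifferent between two regimes, so backward induction gives a unique regime in every subgame. The two subgames after country 1's move differ only in the names of the sides, and they yield the same regime. We may therefore start at $(z-1,z)$.

At any later node of the race, the two choices lead to disjoint sets of regimes, because the mover is in country 1's bloc after exactly one of them. By Lemma~4.1, each continuation regime is determined by the shocks of \emph{later} movers on the corresponding set. The two continuation regimes are thus independent of each other and of the mover's own shocks.

It follows that the distribution of the outcome depends only on the position. It is obtained by drawing independent outcomes at $(i-1,j)$ and $(i,j-1)$, choosing according to (R), and resolving a tie by a fair coin. This recursion does not involve $z$, so we use it for all $i,j\ge0$. It is symmetric under exchanging the sides.

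At each position define
\[
\alpha=\Pr[A_0],\quad \beta=\Pr[B_0],\quad P=\sum_{d\ge1}\Pr[A_d],\quad Q=\sum_{d\ge1}\Pr[B_d],\quad e=P+Q .
\]
We must bound $e(z-1,z)$. Let subscripts 1 and 2 denote values at $(i-1,j)$ and $(i,j-1)$. Then
\begin{align}
\beta&=\beta_2(1-\alpha_1/2)+\beta_1(P_2+\alpha_2/2), \label{rb}\\
e&=e_1e_2+P_1\alpha_2+Q_2\beta_1\ \le\ e_2+P_1, \label{re}\\
P&\le P_1+Q_1P_2,\qquad Q\le Q_2+Q_1P_2 . \label{rp}
\end{align}
In \eqref{rb}, the two terms correspond to the mover winning and losing in $B_0$. For \eqref{re}, the excess is positive exactly when both choices have positive excess, or when one is a win with positive excess and the other is a loss with zero excess. The inequality uses $Q_2\le e_2$ and $e_1+\beta_1\le1$. For \eqref{rp}, a mover accepts a loss with positive excess only if both choices are such losses, an event of probability $Q_1P_2$.

On the diagonal $i=j$, symmetry gives $\alpha=\beta$ and
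\begin{equation}
P=Q=\tfrac12e_1^2+P_1\beta_1\le\tfrac12e_1^2+P_1(1-e_1)\le\tfrac12Q_1^2+P_1 . \label{rd}
\end{equation}

Let $\eta_i=1/(4+2^{i-3})$. We will prove for every $i\ge3$ that
\begin{equation}
Q(i,j)\le\eta_i\quad\text{and}\quad P(i,j)\le\tfrac34\eta_i2^{i-j}\qquad\text{for all }j>i. \label{hyp}
\end{equation}

\noindent\textit{Step 2. The positions with $i\le2$.}
At $(0,0)$ the outcomes $A_0$ and $B_0$ are equally likely. At $(0,j)$ with $j\ge1$, the mover chooses $B$ exactly when this leads to $B_0$. So $A_j$ and $B_0$ each have probability $1/2$ at $(0,j)$.

At $(1,1)$, the four equally likely pairs of draws give probability $1/8$ to each of $A_0,B_0$ and $3/8$ to each of $A_1,B_1$. At $(1,j)$ with $j\ge2$, the mover chooses $B$ whenever this wins. Otherwise it chooses $A$, except for the coin toss between two losses with zero excess. Hence the only outcomes are $A_0,A_j,B_0,B_1$, and $\alpha=\alpha_2/4$, $Q=Q_2$, $P=(\alpha_2+P_2)/2$. For $j\ge1$, therefore,
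\begin{equation}
\alpha(1,j)=\tfrac12\,4^{-j},\qquad Q(1,j)=\tfrac38,\qquad P(1,j)=\tfrac54\,2^{-j}-4^{-j}. \label{one}
\end{equation}

At $(2,2)$, the outcome $A_1$ requires two losses with excess 1 and a coin toss, so its probability is $\frac12(\frac38)^2=\frac9{128}$. Consider $(2,j)$ with $j\ge3$. A win by choice $B$ has excess at most 2, so $A_j$ is chosen exactly when choice $A$ offers it and choice $B$ loses. Choice $B$ is taken with an outcome $A_d$, $d\ge1$, only when $d=1$, choice $A$ offers $B_1$, and the coin selects $B$. Thus, with $\sigma_j=\alpha(2,j)+P(2,j)$,
\begin{equation}
P(2,j)=P(1,j)\,\sigma_{j-1}+\tfrac9{128}\bigl(\tfrac3{16}\bigr)^{j-2},\qquad \sigma_j\le\sigma_{j-1}+\alpha(1,j)\qquad(j\ge3). \label{two}
\end{equation}
Equations \eqref{rb}, \eqref{re}, \eqref{rd}, \eqref{one} and \eqref{two} give the following exact values. Each entry is to be divided by the number in the last column.
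\[
\begin{array}{c|rrrr|c}
(i,j)&\alpha&\beta&P&Q&\\ \hline
(1,2)&1&11&8&12&2^5\\
(1,3)&1&61&18&48&2^7\\
(1,4)&1&281&38&192&2^9\\
(2,2)&28&28&36&36&2^7\\
(2,3)&2312&6620&1368&6084&2^{14}\\
(2,4)&781814&4095374&160576&3350844&2^{23}
\end{array}
\]
In particular, at $(2,4)$ we have $\beta<0.4883$, $P<0.0192$, $Q<0.3995$ and $e<0.4186$. Also $\sigma_4<0.1124$ and $\sum_{j\ge5}\alpha(1,j)=1/1536$, so $\sigma_j<0.114$ for all $j\ge4$. By \eqref{two},
\begin{equation}
P(2,j)\le(1.25\cdot0.114+0.015)2^{-j}\le0.16\cdot2^{-j}\quad(j\ge5),\qquad\sum_{j\ge5}P(2,j)\le0.01 . \label{tail}
\end{equation}
Summing the second inequality of \eqref{rp} gives $Q(2,j)\le0.3995+\frac38(0.0192+0.01)<0.42$ for $j\ge4$.

\vspace{1ex}
\noindent\textit{Step 3. The case $i=3$ of \eqref{hyp}.}
By the equality in \eqref{rd},
\[
e(3,3)=(7452^2+2\cdot1368\cdot6620)/2^{28}\in(0.274,\,0.275).
\]
So $P(3,3)=Q(3,3)<0.1375$ and $\alpha(3,3)<0.363$. By \eqref{re} and \eqref{rp},
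\begin{align*}
e(3,4)&<0.4186\cdot0.275+0.0192\cdot0.363+0.1375\cdot0.4883<0.19,\\
P(3,4)&<0.0192+0.3995\cdot0.1375<0.075=1.2\cdot2^{-4}.
\end{align*}
By \eqref{re} and \eqref{tail}, $Q(3,j)\le e(3,j)\le0.19+0.01=\eta_3$ for all $j\ge4$. By \eqref{rp} and induction on $j\ge5$,
\[
P(3,j)\le0.16\cdot2^{-j}+0.42\cdot1.2\cdot2^{1-j}<1.2\cdot2^{-j}=\tfrac34\eta_32^{3-j}.
\]

\noindent\textit{Step 4. The induction on $i$.}
Assume \eqref{hyp} for some $i\ge3$. Write $\eta=\eta_i\le1/5$ and $\eta'=\eta_{i+1}$. By their definition,
\[
\eta'=\tfrac12\eta+2\eta\eta' .
\]
By \eqref{rd} and $\eta'\ge\eta/2$,
\[
P(i+1,i+1)=Q(i+1,i+1)\le\tfrac12\eta^2+\tfrac38\eta\le\tfrac32\eta\eta'+\tfrac38\eta=\tfrac34\eta' .
\]
By \eqref{rp} and induction on $j>i+1$,
\[
P(i+1,j)\le\tfrac34\eta2^{i-j}+\eta\cdot\tfrac34\eta'2^{i+2-j}=\tfrac34\eta'2^{i+1-j}.
\]
Hence $\sum_{j\ge i+1}P(i+1,j)\le\frac32\eta'$. Summing the second inequality of \eqref{rp} from the diagonal, and using $\eta\le1/4$, we get
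\[
Q(i+1,j)\le\tfrac12\eta^2+\tfrac38\eta+\tfrac32\eta\eta'\le\tfrac12\eta+2\eta\eta'=\eta' .
\]
This proves \eqref{hyp} for all $i\ge3$.

For $z\ge4$ we conclude that $e(z-1,z)\le\frac{11}8\eta_{z-1}\le22\cdot2^{-z}$. For $z\le3$ the bound is trivial. Q.E.D.

\section{Proof of Theorem 4.5}

Summing the first expression in \eqref{welfare} over all countries shows that the world loss is
\[
t_0^2\sum_{G\in\mathcal F}|G|\,(n-|G|)\,\delta(n-|G|),\qquad\text{where }\delta(k)=(1-vk)\tau_k^2 .
\]
Here $\tau_k^2=1+O(1/n)$ uniformly. Up to this factor, the loss is $t_0^2z(n-z)(2-vn)$ for type $(n-z,z)$ and $t_0^2n(n-1)[1-v(n-1)]$ with no FTA. The theorem follows from
\[
\frac{z(n-z)}{n(n-1)}=\frac3{16}+O(1/n),\qquad\frac{2-vn}{1-v(n-1)}=\frac{2(n+\lambda)}{2+\lambda}.
\]
Q.E.D.

\section{Proof of Proposition 6.1}

We treat starting a bloc as joining a bloc of size zero. At a node after country 1's move, let $L$ be the largest bloc size and $r$ the number of countries yet to move.

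\noindent\textit{Step 1. The lower bound.}
Let $h=\lceil n/2\rceil$. We claim that if $L+r=h$, all remaining countries join one currently largest bloc. Use induction on $r$, and let $S$ be the sum of $D(|G|)$ over the present blocs. Joining a largest bloc gives $g(h)-S+D(L)$. Joining a bloc of size $k<L$ gives at most $g(k+r)-S+D(k)$, which is strictly less by Lemma~3.2(i) and (iii). This proves the claim. The number $L+r$ starts at $n$, falls by at most one per move, and ends as the largest bloc size. By the claim it never falls below $h$.

\noindent\textit{Step 2. Bandwagons.}
At any node and for any largest bloc $G$, there is a pure SPE in which all remaining countries join $G$. We call it the bandwagon to $G$ and construct it by induction. If the mover joins a largest bloc, continue with the bandwagon to that bloc. All such choices give the same payoff. After any other choice $G$ is still a largest bloc, and we continue with the bandwagon to $G$. Such a choice is worse by Lemma~3.2(ii).

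\noindent\textit{Step 3. Two inequalities.}
The hypothesis on $\mu$ implies $\mu\ge n/2+1$ and $n\ge8$. We show that
\begin{align}
g(m)-D(2)&\ge g(m+1)\qquad(\mu+1\le m\le n-1), \label{y1}\\
g(2)-D(\mu+1)&\le g(1)-D(\mu). \label{y2}
\end{align}
By \eqref{series}, the second differences of $g$ are at most $-2(2-v)$. Since $m\ge m^*+2$, we get $g(m)-g(m+1)\ge4(2-v)>7$. By \eqref{chi}, $D(2)\le4(8/7)^3<6$. This gives \eqref{y1}. By \eqref{chi} and \eqref{delta},
\[
g(2)-g(1)\le1+(n-2)[\chi(n-1)-\chi(n-2)]\le1+\frac{2(n-2)n^3}{(n-1)^3}\le2n+4 .
\]
On the other hand, since $\chi'\ge2$ on $[1,n]$,
\[
D(\mu+1)-D(\mu)=\chi(n-1)-\chi(n-\mu-1)+\mu[\chi(n-\mu)-\chi(n-\mu-1)]\ge4\mu\ge2n+4 .
\]
This gives \eqref{y2}.

\noindent\textit{Step 4. Punishing a pair.}
Suppose that $s$ countries have moved, where $3\le s\le n-\mu$, and that they form one pair and $s-2$ singletons. Put $m=n-s+1\ge\mu+1$. If the next mover joins a singleton, continue with the bandwagon to its new pair, which gives it $g(m)-D(2)$. Otherwise continue with the bandwagon to the old pair. The mover then gets $g(m+1)$ if it has joined that pair, and $g(1)-D(m)<g(m+1)$ if it has started a bloc. By \eqref{y1}, joining a singleton is optimal. In the resulting SPE, each member of the old pair gets $g(2)-D(m)$, which is at most $g(1)-D(\mu)$ by \eqref{y2}.

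\noindent\textit{Step 5. The equilibrium.}
Let countries $1,\dots,n-\mu+1$ each start a bloc, and continue with the bandwagon to the last of these blocs. This gives the required regime, in which the first $n-\mu$ countries get $g(1)-D(\mu)$.

If country $n-\mu+1$ deviates, continue with the bandwagon to its pair. It gets $g(\mu+1)<g(\mu)$. A deviation by a country $s$ with $3\le s\le n-\mu$ is deterred by Step 4. If country 2 joins country 1, let country 3 start a bloc and apply Step 4, which deters country 2. Country 3 is then the only singleton and gets $g(n-2)-D(2)\ge g(n-1)>g(n)$. Joining the pair, followed by the bandwagon, would give it $g(n)$. So the strategies form an SPE. Q.E.D.

\end{document}
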